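# On the Role of Depth in Quantum Neural Networks: Vanishing of Loss Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding layers to a quantum neural network is widely expected to remove its traps. Does this hold for a fixed, non-random architecture, at every point of parameter space? We prove that it holds in the sense of barrier heights. For every layered circuit with a compact dynamical Lie group, and from any initial angles, a deep enough circuit can follow any unit-length path in the group to accuracy $\varepsilon$. Hence, for the usual energy losses, every parameter vector is joined to an $\varepsilon$-optimal one by a path on which the loss rises by at most $\varepsilon$. If the group is simply connected, we also obtain mode connectivity between prescribed parameter vectors. For a standard hardware-efficient circuit with Lie algebra of dimension $D$, depth $(D/\varepsilon)^{O(\log\log D)}$ suffices. For alternating circuits such as QAOA, we determine the depth needed to follow a path layer by layer, as a function of $\varepsilon$, up to logarithmic factors.

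## 1 Introduction

A quantum neural network is a product of gates with trainable angles. With few gates, its loss can have exponentially many poor local minima [3, 4]. With many gates, training succeeds in experiments [1, 2], and different minima are often joined by paths of low loss [9, 10]. What does depth do to the landscape?

The usual explanation is a rank count. Once the number of angles exceeds the dimension of the Lie algebra generated by the gates, the circuit should be able to move in every direction, and traps should disappear [1]. However, this describes typical parameters, and traps lie where the rank drops. Such points exist at every depth: when all angles are zero, the Jacobian spans only the generators themselves. Indeed, spurious local minima have been reported in circuits whose generic rank is full [8].

Can depth at least make every trap shallow? The known guarantees for deep circuits do not answer this question. They randomize the architecture [5, 6], assume that the rank never drops [7], or allow infinitely many parameters [12, 13]. To our knowledge, it has been open whether the worst-case barrier of a general layered circuit tends to zero at all.

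A satisfactory answer should cover all parameter vectors, including the singular ones. It should also apply to the circuits in use and give an explicit depth. We provide such an answer.

### 1.1 Main Contributions

The gates generate a Lie group $G$ of dimension $D$, and the loss is a function on $G$ composed with the circuit. The relevant measure of a layer turns out to be the number $s$ of rounds needed to generate the Lie algebra, where each round takes commutators of everything obtained so far. For the standard $n$-qubit chains considered below, $s=O(\log n)$.

- **Path following.** From any initial angles, $\tilde O(\varepsilon^{-(s+1)})$ layers suffice to follow any unit-length path in $G$ within distance $\varepsilon$. One pass through the layers is enough, and no angle moves by more than $\varepsilon$. The dependence on dimension is $D^{O(s)}$ (Theorem 1).
- **No deep traps.** For energy losses, the barrier and the remaining suboptimality are both $\tilde O(L^{-1/(s+1)})$ at depth $L$, uniformly over data and initial angles (Corollary 1).
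- **Mode connectivity.** If $G$ is simply connected, then for every Lipschitz loss the barriers in parameter space agree with those on $G$ up to $\varepsilon$ (Theorem 2, Corollary 2).
- **A lower bound.** For alternating circuits, no one-pass procedure can improve the exponent $s+1$ in Theorem 1 (Theorem 3).

### 1.2 Paper Organization and Notation

Section 2 discusses earlier work, Section 3 states the results, and Section 4 explains the method. Sections 5 and 6 prove the positive and negative results. Section 7 concludes, and Appendix A verifies our assumption.

We write $\|\cdot\|$ for the operator norm, $\mathrm{Ad}(g)X=gXg^{-1}$ and $\mathrm{ad}_X Y=[X,Y]$. Products are ordered from left to right by increasing index. In $\tilde O$ and $\Omega$ the generators are fixed, and $\tilde O$ hides logarithmic factors. Constants in exponents are absolute.

## 2 Related Works and Discussions

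**Overparameterized circuits.** Kiani, Lloyd and Maity [2] observed a transition to successful training as the number of angles grows. Larocca et al. [1] related it to $D$ by bounding the ranks of the Fisher matrix and of the Hessian at a solution. Anschuetz [5] studied local minima in randomized models. You, Chakrabarti and Wu [6] proved convergence with high probability when trainable gates are separated by Haar-random unitaries. Their depth is polynomial in the Hilbert space dimension and a spectral ratio, but the result does not describe the whole landscape of a fixed circuit.

**Trap-free parameterizations.** Wiedmann et al. [7] show that gradient descent, if it converges, almost surely finds a ground state when the Jacobian is everywhere surjective. For our circuits this condition fails at the origin unless the generators already span the Lie algebra. Zhang et al. [11] treat the special architecture of matrix product states.

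**Continuous-time control.** With an infinite-dimensional space of controls, paths can be lifted exactly. This was shown by Dominy and Rabitz [12] and by Boarotto and Lerario [13], following Sarychev. These are the closest results to ours. Their lifts append new controls to the old ones, which a circuit of fixed depth cannot do.

**Layerwise training.** Training one layer at a time [14] can saturate, and noise removes the saturation in experiments [15]. Theorems 1 and 3 quantify what a single pass can achieve with a small tolerance. They do not analyze the greedy rule.

**Techniques.** Vanishing barriers were proved for wide one-hidden-layer ReLU networks by Freeman and Bruna [16]. Our proof of Theorem 2 first moves to parameters at which one block controls the output, and then uses that block. This pattern appears for wide classical networks in [17, 18]. Lemma 2 combines the Lie–Trotter formula with the commutator stability used in the Solovay–Kitaev theorem [19]. The telescoping in Lemma 3 follows the comparison method of Diaconis and Saloff-Coste [20].

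## 3 Settings and Main Theorems

### 3.1 Positive Results

Fix nonzero skew-Hermitian $d\times d$ matrices $A_1,\dots,A_k$ of norm at most one. Let $\mathfrak g$ be the real Lie algebra they generate, $D=\dim\mathfrak g$, and $G$ the corresponding connected matrix group. Let $\mathcal B=\{X\in\mathfrak g:\|X\|\le1\}$. As in [1], the circuit of depth $L$ is
$$U(\theta)=\prod_{l=1}^L\prod_{a=1}^k e^{\theta_{l,a}A_a},\qquad \theta\in\mathbb R^{kL}.$$
We measure the speed of a curve by the operator norm. Let $\operatorname{dist}$ be the resulting length metric on $G$, and put $|g|=\operatorname{dist}(g,I)$. The loss is $E(\theta)=f(U(\theta))$, where $f:G\to\mathbb R$ is $1$-Lipschitz.

Define
$$V_0=\operatorname{span}\{A_1,\dots,A_k\},\qquad V_{j+1}=V_j+[V_j,V_j],\qquad s_0=\min\{j:V_j=\mathfrak g\}.$$
We need a quantitative form of this notion.

**Definition 1.** Let $s\ge1$. A finite set $S\subset\mathcal B$ is *$(s,\kappa)$-generating* if there are subsets $S=S_0,S_1,\dots,S_s=\mathcal B$ of $\mathcal B$, and numbers $\kappa_1,\dots,\kappa_s\ge1$ with product at most $\kappa$, such that the following holds. Every element of $S_j$ is a finite sum $\sum_i c_iZ_i$ with $\sum_i|c_i|\le\kappa_j$, where each $Z_i$ is an element of $S_{j-1}$ or a commutator of two such elements.

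This property is invariant under $\mathrm{Ad}(G)$. The *frame* of a layer with angles $\phi\in\mathbb R^k$ is
$$F(\phi)=\{\mathrm{Ad}(e^{\phi_1A_1}\cdots e^{\phi_{a-1}A_{a-1}})A_a:1\le a\le k\}.$$
A *shortest logarithm* of $g\in G$ is an $X\in\mathfrak g$ of least Hilbert–Schmidt norm with $e^X=g$.

**Assumption 1.**

- (A1) $G$ is compact.
- (A2) Every frame $F(\phi)$ is $(s,\kappa)$-generating.
- (A3) Every shortest logarithm has operator norm at most $\kappa$.

Condition (A1) holds if $\mathfrak g$ is semisimple, or if each gate is periodic in its angle. The other two conditions only name constants.

**Proposition 1.** If $G$ is compact, Assumption 1 holds for some $s\le D$ and some $\kappa$. If, in addition, a layer consists of two consecutive blocks, each made of mutually commuting generators, one can take $s=\max\{s_0,1\}$.

The second case includes circuits with $k=2$, such as QAOA for MaxCut.

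**Definition 2.** A continuous path $\theta:[0,1]\to\mathbb R^{kL}$ *$\varepsilon$-tracks* $\gamma:[0,1]\to G$ if there is a continuous non-decreasing surjection $\sigma:[0,1]\to[0,1]$ with
$$\operatorname{dist}\big(U(\theta(u)),\gamma(\sigma(u))\big)\le\varepsilon\quad\text{for all }u.$$
It is a *sweep* if it consists of straight segments that each change one angle, with the angles visited from left to right and each at most once.

Throughout, $\Lambda_\varepsilon=2^s\kappa D\log(1/\varepsilon)$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let Assumption 1 hold and $0<\varepsilon\le1/4$. Let $\theta^0\in\mathbb R^{kL}$ be arbitrary, and let $\gamma$ be a path of length at most $\ell$ starting at $U(\theta^0)$. If
$$L\ge(1+\ell)\,\Lambda_\varepsilon^{Cs}\,\varepsilon^{-(s+1)},\tag{1}$$
then some sweep starting at $\theta^0$ $\varepsilon$-tracks $\gamma$. It changes at most one angle per layer, by at most $\varepsilon$.

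An *energy loss* is a function $f(U)=\frac12\operatorname{Tr}(UMU^\dagger O)$, where $M$ and $O$ are Hermitian, $M$ has trace norm at most one, $\|O\|\le1$, and $iO\in\mathfrak g+i\mathbb RI$. Here $M$ may be an input state or a signed average of training states. The condition on $O$ is automatic for $G=SU(d)$. It also holds for QAOA, where the observable is a generator.

**Corollary 1 (No deep traps).** Under Assumption 1, there is $\ell$ depending only on $G$ such that the following holds whenever (1) does. For every energy loss and every $\theta^0$, some sweep from $\theta^0$ satisfies $E\le E(\theta^0)+\varepsilon$ throughout and ends with $E\le\min_Gf+\varepsilon$. If $G=SU(d)$ and $M$ is a pure state, one can take $\ell=\pi/2$.

Theorem 1 does not prescribe the final angles. Our second theorem does.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $G$ be simply connected, and let $0<\varepsilon\le1/4$ and $T\ge1$. Suppose that
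$$L\ge kT\,(\Lambda_\varepsilon/\varepsilon)^{Cs}.$$
Then, for all $\theta^0,\theta^1\in[-T,T]^{kL}$, every continuous path from $U(\theta^0)$ to $U(\theta^1)$ is $\varepsilon$-tracked by a path from $\theta^0$ to $\theta^1$.

For Pauli rotations, $T=\pi$ covers all angles modulo their period. Let $H_E(\theta^0,\theta^1)$ be the infimum of $\max E$ over paths joining $\theta^0$ and $\theta^1$. Define $H_f$ on $G$ in the same way.

**Corollary 2 (Mode connectivity).** In the setting of Theorem 2, every $1$-Lipschitz $f$ satisfies
$$0\le H_E(\theta^0,\theta^1)-H_f\big(U(\theta^0),U(\theta^1)\big)\le\varepsilon.$$
For energy losses, $H_E(\theta^0,\theta^1)\le\max\{E(\theta^0),E(\theta^1)\}+\varepsilon$.

We evaluate the constants for two standard circuits on a chain of $n\ge2$ qubits, with Pauli matrices $\mathsf X_j,\mathsf Z_j$.

**Proposition 2.**

1. *Hardware-efficient circuit.* Let a layer consist of all $i\mathsf Z_j\mathsf Z_{j+1}$, then all $i\mathsf X_j$, then all $i\mathsf Z_j$. Then $G=SU(2^n)$, and Assumption 1 holds with $s=2\lceil\log_2n\rceil+10$ and $\kappa=27\cdot2^n$. Moreover, $s_0\ge\log_2(n-1)$.
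2. *Ising circuit.* Omit the generators $i\mathsf Z_j$. Then $G\cong\mathrm{Spin}(2n)$, and Assumption 1 holds with $s=s_0=\lceil\log_2(2n-1)\rceil$ and $\kappa=\pi n$.

Both groups are simply connected.

### 3.2 Negative Results

The power of $1/\varepsilon$ in (1) grows with $s$. For sweeps this is unavoidable.

**Theorem 3.** Suppose that $G$ is compact and $s_0\ge1$. There are $c,\varepsilon_0>0$ and a path $\gamma$ of length at most one starting at $I$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and a sweep starting at $\theta=0$ $\varepsilon$-tracks $\gamma$, then $L\ge c\,\varepsilon^{-(s_0+1)}$.

Table 1 compares the bounds.

| Circuit | $D$ | Sufficient depth | Necessary depth |
|---|---|---|---|
| Two commuting blocks, $s_0\ge1$ | any | $\tilde O(\varepsilon^{-(s_0+1)})$ | $\Omega(\varepsilon^{-(s_0+1)})$ |
| Hardware-efficient | $4^n-1$ | $(D/\varepsilon)^{O(\log n)}$ | $\Omega(\varepsilon^{-\log_2 n})$ |
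| Ising | $n(2n-1)$ | $(n/\varepsilon)^{O(\log n)}$ | $\Omega(\varepsilon^{-\log_2 n})$ |

*Table 1. Depth at which sweeps can $\varepsilon$-track all paths of length one.*

Simple connectivity cannot be dropped from Theorem 2. Take $G=SO(3)$ with $\|A_1\|=1$. Let $\theta^0=0$, and let $\theta^1$ have $\theta^1_{1,1}=\theta^1_{2,1}=\pi$ and all other angles zero. Both circuits equal $I$. Every path between them in $\mathbb R^{kL}$ maps to a non-contractible loop, so it cannot stay near $I$.

## 4 Main Idea and Proof Sketch

### 4.1 First Idea: Follow the Whole Reachable Set

Index the gates by $j$. Let $h_j$ be the generator of gate $j$, conjugated by the product of the gates to its left at the angles $\theta$. Then
$$U(\theta+t)=\Big(\prod_j e^{t_jh_j}\Big)U(\theta).\tag{2}$$
The directions $h_j$ of one layer form a conjugate of its frame, so they generate $\mathfrak g$. If we could reuse them, commutators would move the circuit in any direction. But each is available only once, and the next layer has a different frame. Waiting for a frame to recur approximately, by the pigeonhole principle, gives a depth exponential in $D$.

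We instead follow the set $K$ of all products reachable without leaving a small ball. A smoothed volume of $K$ is bounded, so few layers can enlarge it much. If a layer fails to enlarge it, then $K$ is almost invariant under each direction of that layer. It is then almost invariant under long words in those directions, although the circuit never executes these words.

### 4.2 From Local Moves to Connectivity

The proof has three steps.

**Step 1.** Approximate every small group element by a word in a single frame, with all prefixes near $I$.

**Step 2.** Show that each layer either enlarges $K$ or certifies that $K$ already extends a little further towards the target. This proves Theorem 1.

**Step 3.** Use Theorem 1 to set a block of angles to zero while the other angles compensate. The freed block can then compensate for an arbitrarily long motion of the other angles. This proves Theorem 2.

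## 5 Formal Proof of Positive Results

Assumption 1 holds throughout this section, and $\Gamma=100^s\kappa$.

### 5.1 Proof of Theorem 1 (Step 1 and Step 2)

The metric $\operatorname{dist}$ is bi-invariant, and it is attained by curves since $G$ is compact. We have $\|g-g'\|\le\operatorname{dist}(g,g')$ and $\operatorname{dist}(e^X,e^Y)\le\|X-Y\|$. The first inequality has a local converse.

**Lemma 1.** If $g$ is joined to $I$ by a curve in $G$ on which $\|\cdot-I\|\le1/2$, then $g=e^X$ with $X\in\mathfrak g$ and $|g|\le\|X\|\le2\|g-I\|$.

*Proof.* The principal logarithm $X(u)$ of the curve $g(u)$ is continuous, and $\|X(u)\|\le2\|g(u)-I\|\le1$. The set of $u$ with $X(u)\in\mathfrak g$ is nonempty and closed. It is also open, since $\exp:\mathfrak g\to G$ is a local diffeomorphism at points of norm at most one, and $\exp$ is injective on skew-Hermitian matrices of norm below $\pi$. ∎

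**Lemma 2.** Let $S$ be $(s,\kappa)$-generating, $0<\rho\le1/\Gamma$, and $X\in\mathcal B$. There is a word
$$w_X(t)=\prod_j e^{\alpha_j(t)Y_j},\qquad |t|\le\rho,$$
with at most $W=(8D\kappa/\rho)^s$ letters and with $Y_j\in S$ independent of $t$, such that:

1. each $\alpha_j$ is continuous, $\alpha_j(0)=0$ and $|\alpha_j|\le\rho$;
2. $\operatorname{dist}(w_X(t),e^{tX})\le\Gamma\rho|t|$;
3. every prefix $p$ of $w_X(t)$ satisfies $|p|\le\Gamma\rho$.

*Proof.* Put $m=\lceil\kappa/\rho\rceil$ and $\mu_j=22^j\kappa_1\cdots\kappa_j\rho$. Then $\mu_j\le1/100$ for $j<s$, and $\mu_s\le1$. By induction on $j$, we construct for each $X\in S_j$ a word with at most $(4Dm)^j$ letters that satisfies item 1 and
$$\|w_X(t)-e^{tX}\|\le(\mu_j-\rho)|t|,\qquad \|p-I\|\le(1+11j)\rho\ \text{ for all prefixes }p.\tag{3}$$
For $j=0$, take $w_X(t)=e^{tX}$. Assume the claim for $j-1$ and write $\mu=\mu_{j-1}$. Then, for $Y\in S_{j-1}$,
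$$\|w_Y(t)-I-tY\|\le\mu|t|,\qquad \|w_Y(t)-I\|\le2|t|.\tag{4}$$

*Commutators.* Let $|\tau|\le\rho^2$. For $Z\in S_{j-1}$, set $v_Z(\tau)=w_Z(\tau)$. For $Z=[Y,Y']$ with $Y,Y'\in S_{j-1}$, set
$$t_1=\operatorname{sgn}(\tau)\sqrt{|\tau|},\quad t_2=\sqrt{|\tau|},\quad P=w_Y(t_1),\quad Q=w_{Y'}(t_2),\quad v_Z(\tau)=PQP^{-1}Q^{-1}.$$
The inverses are written by reversing the words and negating their angles. By (4),
$$[P-I,Q-I]-\tau Z=[P-I-t_1Y,\,Q-I]+[t_1Y,\,Q-I-t_2Y']$$
has norm at most $6\mu|\tau|$. Also $v_Z(\tau)-I=[P-I,Q-I]P^{-1}Q^{-1}$, with $\|P^{-1}Q^{-1}-I\|\le4\rho$ and $\|Z\|\le2$. So in both cases
$$\|v_Z(\tau)-I-\tau Z\|\le14\mu|\tau|,\qquad \|v_Z(\tau)-I\|\le3|\tau|.\tag{5}$$

*Linear combinations.* Write $X\in S_j$ as $\sum_ic_iZ_i$, as in Definition 1. We may assume there are at most $D$ terms, since a linear dependence lets us remove a term without increasing $\sum_i|c_i|$. Put $\tau_i=tc_i/m$ and $\nu=\sum_i|\tau_i|\le\kappa_j|t|/m\le\rho^2$. Define
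$$B=\prod_iv_{Z_i}(\tau_i),\qquad w_X(t)=B^m.$$
All factors are unitary, so (5) gives $\|B-I-tX/m\|\le14\mu\nu+\frac92\nu^2$. Moreover, $\|e^{tX/m}-I-tX/m\|\le2\nu^2$. Thus $\|B-e^{tX/m}\|\le21\mu\nu$, and
$$\|w_X(t)-e^{tX}\|\le21\kappa_j\mu|t|\le(\mu_j-\rho)|t|.$$

*Prefixes.* A prefix of $w_X(t)$ is a product of the following parts, each listed with a bound on its norm distance from $I$:

- a power of $B$, at most $2\rho$;
- some complete words $v_{Z_i}$, at most $3\nu\le\rho$ together;
- at most three complete words of level $j-1$ or their inverses, at most $6\rho$ together;
- a prefix of one such word or inverse, at most $(1+11(j-1))\rho+2\rho$.

The last bound holds because a prefix of $w^{-1}$ equals $w^{-1}$ times a prefix of $w$. Adding the bounds proves (3).

At $j=s$, the length is at most $W$, since $m\le2\kappa/\rho$. The curve that traverses the letters stays within norm distance $13s\rho\le1/4$ of $I$. Lemma 1 therefore applies to every prefix and to $e^{-tX}w_X(t)$. It gives $|p|\le24s\rho\le\Gamma\rho$ and $\operatorname{dist}(w_X(t),e^{tX})\le2\mu_s|t|\le\Gamma\rho|t|$. ∎

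We turn to Step 2. Let $\beta\ge1$, and let $dg$ be the Haar probability measure. For $K\subset G$ and $c\in G$, define
$$\Phi(K,c)=\int_G e^{-\beta\operatorname{dist}(g,K)}\,e^{-\beta\operatorname{dist}(g,c)}\,dg,$$
with $\Phi(\emptyset,c)=0$. This is monotone and subadditive in $K$. The triangle inequality gives
$$\Phi(K,c)\le e^{-\beta\operatorname{dist}(c,K)}\le1,\qquad \Phi(K,c')\ge e^{-\beta\operatorname{dist}(c,c')}\Phi(K,c).\tag{6}$$
By (A3), $G=\exp(\kappa\mathcal B)$. The ball $\kappa\mathcal B$ is covered by $(3\beta\kappa)^D$ norm balls of radius $1/\beta$. Hence a ball of radius $1/\beta$ in $G$ has measure at least $(3\beta\kappa)^{-D}$, and
$$\Phi(\{I\},I)\ge e^{-2}(3\beta\kappa)^{-D}.\tag{7}$$

**Lemma 3.** Let $S$ be $(s,\kappa)$-generating, let $\rho=1/(\beta\Gamma)$, and let $W$ be as in Lemma 2. For nonempty $K\subset G$, put
$$K^+=\{xe^{tY}:x\in K,\ Y\in S,\ |t|\le\rho\}.$$
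If $\operatorname{dist}(c,c')\le\rho/2$, then
$$\Phi(K,c')\ge e^{-\rho}\Big(\Phi(K,c)-eW\big[\Phi(K^+,c)-\Phi(K,c)\big]\Big).$$

*Proof.* By Lemma 1, $c'=ce^{\rho X}$ for some $X\in\mathcal B$. Let $w=w_X(\rho)$ have letters $y_j$ and prefixes $p_j=y_1\cdots y_j$, with $p_0=I$. Since $\beta\Gamma\rho^2=\rho$, Lemma 2 and (6) give $\Phi(K,c')\ge e^{-\rho}\Phi(K,cw)$.

Write $u=e^{-\beta\operatorname{dist}(\cdot,K)}$, $u^+=e^{-\beta\operatorname{dist}(\cdot,K^+)}$ and $v=e^{-\beta\operatorname{dist}(\cdot,c)}$. By invariance of the metric and the measure, $\Phi(K,cw)=\int u(gw)v(g)\,dg$. Therefore
$$\begin{aligned}\Phi(K,c)-\Phi(K,cw)&=\sum_j\int\big[u(gp_{j-1})-u(gp_j)\big]v(g)\,dg\\&=\sum_j\int\big[u(gy_j^{-1})-u(g)\big]v(gp_j^{-1})\,dg.\end{aligned}$$
Since $Ky_j\subset K^+$, the last bracket is at most $u^+(g)-u(g)$, which is nonnegative. Since $|p_j|\le1/\beta$, we have $v(gp_j^{-1})\le e\,v(g)$. Each summand is thus at most $e[\Phi(K^+,c)-\Phi(K,c)]$. ∎

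**Proposition 3.** Let $0<\eta\le1/20$ and $R\ge\Lambda_\eta^{26s}\eta^{-s}$. Let $F_1,\dots,F_R$ be arbitrary $(s,\kappa)$-generating sets, and let $|c|\le2\eta$. There are $Y_l\in F_l$ and $|t_l|\le\eta$ such that the products $g_l=e^{t_1Y_1}\cdots e^{t_lY_l}$ satisfy
$$|g_l|\le3\eta\ \text{ for all }l,\qquad \operatorname{dist}(g_R,c)\le\eta.$$

*Proof.* **Constants.** Write $\Lambda=\Lambda_\eta$, so $\Lambda>5$. Set
$$b=\Lambda^3,\quad \beta=\frac b\eta,\quad \rho=\frac1{\beta\Gamma},\quad N=\Big\lceil\frac{4\eta}\rho\Big\rceil,\quad \delta=\frac1{12NW},\quad z=\frac{(3\beta\kappa)^{-D}}{50},$$
where $W=q^s$ and $q=8D\kappa/\rho$. Then $N\le5b\Gamma$ and $N\rho\le1$. Since $8D\kappa\Gamma\le\Lambda^7$, we have $q\le\Lambda^{10}/\eta$. Each of $600$, $N$ and $3\beta\kappa$ is at most $q$. Hence
$$\log\frac1{\delta z}\le(D+s+2)\log q\le\Lambda\big(10\log\Lambda+\Lambda/2\big)\le b,$$
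that is,
$$e^{-b}\le\delta z.\tag{8}$$
Also $25bNW\le\Lambda^{16}q^s\le R$.

**Construction.** Choose points $c_0=I,c_1,\dots,c_N=c$ on a shortest curve, with consecutive distances at most $\rho/2$. Start with $K=\{I\}$ and $i=0$. In round $l$, form $K^+$ using $F_l$, and do one of the following.

- *Grow.* If $\Phi(K^+,c_i)>(1+2\delta)\Phi(K,c_i)$, replace $K$ by $K^+\cap\{g:|g|\le3\eta\}$.
- *Advance.* Otherwise, keep $K$ and increase $i$ by one.

Stop when $i=N$. After round $l$, every point of $K$ is a product $g_l$ of the required form with all partial products within $3\eta$ of $I$. An advance corresponds to $t_l=0$.

**Analysis.** By Lemma 3, an advance multiplies the current value $\Phi(K,c_i)$ by at least
$$e^{-\rho}(1-2eW\delta)\ge e^{-\rho}\Big(1-\frac1{2N}\Big).$$
The product of at most $N$ such factors is at least $1/6$.

In a growth round, the discarded points are at distance at least $\eta$ from $c_i$. By subadditivity and (6), discarding them lowers $\Phi$ by at most $e^{-b}$. If the current value is at least $z$, then (8) shows that the round multiplies it by at least $1+\delta$.

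Starting from (7), induction on the rounds now gives
$$\Phi(K,c_i)\ge z(1+\delta)^r,$$
where $r$ is the number of growth rounds so far. Since $\Phi\le1$ and $z\ge e^{-b}$, we have $r\le2b/\delta=24bNW$. The procedure therefore stops within $25bNW\le R$ rounds. At that time
$$e^{-b}<z\le\Phi(K,c)\le e^{-\beta\operatorname{dist}(c,K)},$$
so $K$ contains a point within $\eta$ of $c$. Set the remaining $t_l$ to zero. ∎

*Proof of Theorem 1.* Put $\eta=\varepsilon/5$ and $R=\lceil\Lambda_\eta^{26s}\eta^{-s}\rceil$. Cut $\gamma$ at times $0=u_0<\dots<u_J=1$ into $J\le1+\ell/\eta$ pieces of length at most $\eta$. For a large enough absolute $C$, (1) gives $L\ge JR$. Assign consecutive blocks of $R$ layers to the pieces.

Suppose that the first $i$ blocks have been processed and that the current angles satisfy $\operatorname{dist}(U(\theta),\gamma(u_i))\le\eta$. Then $c=\gamma(u_{i+1})U(\theta)^{-1}$ has $|c|\le2\eta$. In (2), the directions of each layer of the next block form an $(s,\kappa)$-generating set. Apply Proposition 3 to these sets, and add $t_1,\dots,t_R$ to the selected angles, one at a time.

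During this motion the circuit stays within $4\eta$ of $U(\theta)$, and hence within $5\eta$ of $\gamma(u_i)$. It ends within $\eta$ of $\gamma(u_{i+1})$. Keep $\sigma=u_i$ during the motion. Then hold the angles fixed and increase $\sigma$ to $u_{i+1}$, during which the distance is at most $2\eta$. Induction on $i$ completes the proof. ∎

### 5.2 Proof of Theorem 2 (Step 3)

**Lemma 4.** Let $0<\eta\le1/20$. There are a depth $L_1\le(\Lambda_\eta/\eta)^{O(s)}$ and a continuous map $\zeta:\kappa\mathcal B\to\mathbb R^{kL_1}$ such that $\zeta(0)=0$ and $\operatorname{dist}(U(\zeta(X)),e^X)\le\eta$ for all $X\in\kappa\mathcal B$.

*Proof.* Take an Auerbach basis $X_1,\dots,X_D$ of $\mathfrak g$. Thus $\|X_i\|=1$, and $X=\sum_ix_iX_i$ implies $|x_i|\le\|X\|$. Apply Lemma 2 to $F(0)=\{A_1,\dots,A_k\}$ with $\rho=\eta/(2D\kappa\Gamma)$. Put $m=\lceil4D^2\kappa^2\Gamma/\eta\rceil$, so that $|x_i|/m\le\rho$, and consider
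$$\Big(\prod_{i=1}^Dw_{X_i}(x_i/m)\Big)^m.$$
Replacing each $w_{X_i}(x_i/m)$ by $e^{x_iX_i/m}$ moves this product by at most $\Gamma\rho D\kappa=\eta/2$. Next, $\prod_ie^{x_iX_i/m}$ and $e^{X/m}$ differ in norm by at most $(D\kappa/m)^2$. By Lemma 1, their $m$-th powers are at distance at most $2D^2\kappa^2/m\le\eta/2$.

Place each letter in its own layer, with the other angles of that layer equal to zero. This defines $\zeta$, with $L_1\le mDW$. ∎

We use a classical fact. Let a compact simply connected Lie group of dimension $D$ carry a bi-invariant Riemannian metric. The cut locus of the identity equals its first conjugate locus [21]. It therefore lies in the set of singular elements, which is covered by smooth images of finitely many manifolds of dimension at most $D-3$ [22, Chapter V]. By transversality, every loop based at $I$ can be uniformly approximated by loops based at $I$ that avoid the cut locus. Off the cut locus, the shortest logarithm $\operatorname{Log}$ is unique and continuous.

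*Proof of Theorem 2.* Put $\eta=\varepsilon/5$, and take $L_1$ and $\zeta$ from Lemma 4. Write $\theta=(\xi,\chi)$, where $\xi$ contains the first $L_1$ layers, so that $U(\theta)=U(\xi)U(\chi)$.

*Freeing the first block.* For $i\in\{0,1\}$, the path
$$\gamma_i(u)=U((1-u)\xi^i)^{-1}U(\theta^i)$$
starts at $U(\chi^i)$ and has length at most $kL_1T$. For large enough $C$, Theorem 1 applies to the last $L-L_1$ layers with accuracy $\eta$. It gives a path $\chi^i(u)$ that $\eta$-tracks $\gamma_i$, with reparameterization $\sigma_i$. By bi-invariance, the circuit along
$$u\mapsto\big((1-\sigma_i(u))\xi^i,\ \chi^i(u)\big)$$
stays within $\eta$ of $U(\theta^i)$. This path joins $\theta^i$ to a point $(0,\bar\chi^i)$.

*Joining the freed points.* Let $\gamma$ be the prescribed path. Extend it at both ends by curves of length at most $\eta$, to obtain a path $\bar\gamma$ from $U(\bar\chi^0)$ to $U(\bar\chi^1)$. Put $\chi(u)=(1-u)\bar\chi^0+u\bar\chi^1$. Then
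$$c(u)=\bar\gamma(u)U(\chi(u))^{-1}$$
is a loop based at $I$. Choose a loop $\tilde c$ based at $I$, uniformly within $\eta$ of $c$, that avoids the cut locus. By (A3), $\xi(u)=\zeta(\operatorname{Log}\tilde c(u))$ is defined. It is continuous and vanishes at both ends. So $(\xi(u),\chi(u))$ joins $(0,\bar\chi^0)$ to $(0,\bar\chi^1)$, and its circuit is within $2\eta$ of $\bar\gamma(u)$.

Concatenate the first freeing path, this path, and the reverse of the second freeing path. The result $3\eta$-tracks $\gamma$. ∎

### 5.3 Proof of the Corollaries

We first show that every sublevel set of an energy loss on $G$ is connected. Subtracting a constant from $f$, we may assume $iO\in\mathfrak g$. Then $f$ is the composition of the map $U\mapsto\mathrm{Ad}(U^{-1})(iO)$ onto an adjoint orbit with a linear function on that orbit.

The first map has connected fibers, because centralizers of tori in a compact connected group are connected [22]. The second has connected fibers by Atiyah's theorem [23, Theorem 1]: on a compact connected symplectic manifold, a component of the moment map of a torus action has connected level sets. Under a continuous surjection of compact Hausdorff spaces with connected fibers, preimages of connected sets are connected. This proves the claim.

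A compact matrix group is real algebraic. The sublevel sets are therefore bounded semialgebraic sets, described by polynomials whose number and degrees depend only on $G$. Any two points of a connected set of this kind are joined inside it by a curve whose length is bounded in terms of these data alone [24, Chapter 4]. Let $\ell$ be this bound.

*Proof of Corollary 1.* Join $U(\theta^0)$ to a minimizer of $f$ inside $\{f\le E(\theta^0)\}$ by a path of length at most $\ell$. Apply Theorem 1, and use that $f$ is $1$-Lipschitz.

For $G=SU(d)$ and a pure state, write a non-optimal output state as $\cos\alpha\,\psi_0+\sin\alpha\,\psi_1$. Here $\psi_0$ is a ground state of $O$, $\psi_1$ is a unit vector orthogonal to the ground space, and $0\le\alpha\le\pi/2$. Rotating in their plane until $\alpha=0$ decreases $f$ to its minimum, along a path in $SU(d)$ of length $\alpha$. ∎

*Proof of Corollary 2.* The map $U$ sends paths to paths, which gives the lower bound. The upper bound follows from Theorem 2 and the Lipschitz property. For energy losses the sublevel sets are path connected, so $H_f(g,g')=\max\{f(g),f(g')\}$. ∎

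## 6 Formal Proof of Negative Results

*Proof of Theorem 3.* In this proof $s=s_0$, and $c,C$ denote positive constants that depend only on the generators.

**Step 1 (Coordinates).** Put $V_{-1}=0$, and choose complements with $V_j=V_{j-1}\oplus\mathfrak m_j$. For small $r\in(0,1)$, the map
$$(x_0,\dots,x_s)\mapsto e^{x_s}\cdots e^{x_1}e^{x_0},\qquad x_j\in\mathfrak m_j,\quad\sum_j\|x_j\|<r,$$
is a chart on $G$. Fix $Y\in\mathfrak m_s$ of norm $r/2$, and let $\gamma(u)=e^{uY}$.

Consider a sweep from $0$ that $\varepsilon$-tracks $\gamma$, and parameterize its circuit $g(t)$ by arc length. For small $\varepsilon$, the curve stays in the chart and $\|x_j\|\le C\varepsilon$ for $j<s$. The coordinate $x_s$ moves from $0$ to within $C\varepsilon$ of $Y$. All gates to the right of the moving gate equal $I$. Hence $g^{-1}\dot g$ is a unit vector of $V_0$ that is constant on each segment.

Put $y_j=e^{x_s}\cdots e^{x_j}$ and $v_j=y_j^{-1}\dot y_j$. Let $\|v\|_j$ be the distance from $v$ to $V_{j-1}$. The vector $v_j$ is linear in $(\dot x_j,\dots,\dot x_s)$, with coefficients smooth in $x$, and it equals $\sum_{i\ge j}\dot x_i$ at $x=0$. If $r$ was chosen small enough, then
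$$\|v_j\|+\sum_{i\ge j}\|\dot x_i\|\le C\|v_j\|_j,\qquad \|\dot x_0-v_0\|\le\tfrac12.\tag{9}$$

**Step 2 (Each round costs a factor $\varepsilon$).** We show by induction on $j$ that
$$\|v_j\|_i\le C\varepsilon^i\qquad(j\le i\le s).\tag{10}$$
For $j=0$, this holds because $v_0$ is a unit vector of $V_0$. Suppose it holds for some $j<s$. By (9), both $v_j$ and $\dot x_j$ have norm at most $C\varepsilon^j$. Together with (10), this lets us write $v_j=\sum_{i=j}^s\varepsilon^iz_i$ with $z_i\in V_i$ and $\|z_i\|\le C$. Differentiating $y_{j+1}=y_je^{-x_j}$ gives
$$v_{j+1}=\sum_{p\ge0}\frac{\mathrm{ad}_{x_j}^p\,v_j}{p!}-\sum_{p\ge0}\frac{\mathrm{ad}_{x_j}^p\,\dot x_j}{(p+1)!}.$$
The operator $\mathrm{ad}_{x_j}$ has norm at most $C\varepsilon$, and it maps $V_i$ into $V_{i+1}$ for $i\ge j$. After expanding $v_j$, each term therefore lies in some $V_q$ and has norm at most $C^{p+1}\varepsilon^q/p!$. Terms with $q<i$ do not affect $\|v_{j+1}\|_i$, and the others sum to at most $C\varepsilon^i$. This proves (10).

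**Step 3 (Counting gates).** Taking $j=s$ in (9) and (10) gives $\|\dot x_s\|\le C\varepsilon^s$. The curve $g$ thus has length at least $c\varepsilon^{-s}$. By the second inequality in (9), a segment of length $\lambda$ changes $x_0$ by at least $\lambda/2$, so $\lambda\le C\varepsilon$. A sweep has at most $kL$ segments, and hence $kL\ge c\varepsilon^{-(s+1)}$. ∎

## 7 Conclusions

Depth makes the barriers created by a layered circuit vanish, at all parameter values and without any rank or randomness assumption. For energy losses, every trap becomes shallow or nearly optimal. For simply connected groups, the barriers of every Lipschitz loss converge to those on the group.

Three questions remain. Our depth bound for the standard chains is quasi-polynomial in $D$, whereas experiments from random initial angles suggest that about $D$ parameters suffice for training. Our lower bound concerns path following by sweeps, so the true barrier heights may decay faster. Finally, we prove that low paths exist, and do not prove that gradient descent finds them.

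## Appendix A. Formal Proof of Propositions 1 and 2

*Proof of Proposition 1.* Shortest logarithms are bounded by the Riemannian diameter of $G$, so (A3) holds for large $\kappa$.

Let $T_a$ be the closure of $\{e^{tA_a}:t\in\mathbb R\}$. For $g_a\in T_a$, let $B_a=\mathrm{Ad}(g_1\cdots g_{a-1})A_a$, and let $\mathfrak h$ be the Lie algebra generated by $B_1,\dots,B_k$. If $\mathfrak h$ contains $A_1,\dots,A_{a-1}$, it is invariant under $\mathrm{Ad}(g_1\cdots g_{a-1})$, and so it contains $A_a$. Thus $\mathfrak h=\mathfrak g$.

Start from $\{B_a\}$, and in each round adjoin all halved commutators. The new elements stay in $\mathcal B$. The span grows strictly until it equals $\mathfrak g$, so after $D$ rounds the set contains a basis. For nearby $(g_a)$, the same expressions still form a basis, in which elements of $\mathcal B$ have uniformly bounded coefficients. Compactness of $\prod_aT_a$ gives a single $\kappa$.

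For two commuting blocks, $F(\phi)=\mathrm{Ad}(P)F(0)$, where $P$ is the product of the gates in the first block. Hence $\max\{s_0,1\}$ rounds suffice. ∎

*Proof of Proposition 2.* **Part 1.** We first recover the generators from a frame. If $A$ is $i$ times a Pauli string, then $\mathrm{ad}_A$ has eigenvalues in $\{0,\pm2i\}$. So for $B\in\mathcal B$ and $B'=\frac12[A,B]$,
$$\mathrm{Ad}(e^{-\phi A})B=B-\sin(2\phi)\,B'+\sin^2\!\phi\,[A,B'].$$
One conjugation can thus be removed in two rounds, at the cost of a factor $3$ in $\kappa$. In a frame, the $i\mathsf Z_j\mathsf Z_{j+1}$ appear unchanged. Each $i\mathsf X_j$ is conjugated by at most two of their gates. Each $i\mathsf Z_j$ is conjugated by the gate of $i\mathsf X_j$, and then by the same gates. Working on all sites in parallel, we recover the generators in six rounds with factor $27$.

If Pauli strings $P,Q$ anticommute, then $\frac12[iP,iQ]$ is $\pm i$ times the string proportional to $PQ$. Three such rounds give all non-identity strings on two adjacent sites. Suppose we have all non-identity strings on intervals of $2^j+1$ sites. Write a string on at most $2^{j+1}+1$ sites as $P\otimes p\otimes Q$, where $p$ acts on a middle site. We may assume that $P$ and $Q$ are not the identity.

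- If $p\ne I$, choose anticommuting Pauli matrices $p',p''$ with product proportional to $p$. The commutator of $P\otimes p'\otimes I$ and $I\otimes p''\otimes Q$ gives the string.
- If $p=I$, choose anticommuting strings $P',P''$ with product proportional to $P$. The commutator of $P'\otimes\mathsf X\otimes Q$, obtained in the first case, and $P''\otimes\mathsf X\otimes I$ gives the string.

Hence $2\lceil\log_2n\rceil$ further rounds give all non-identity strings, and $G=SU(2^n)$. The Pauli coefficients of an element of $\mathcal B$ have Euclidean norm at most one. One last round, with factor $\sqrt D<2^n$, therefore gives $\mathcal B$.

A shortest logarithm in $SU(d)$ is traceless, and its eigenvalues differ by at most $2\pi$ in modulus. Its norm is thus at most $2\pi$, which gives (A3). Finally, by induction, $V_j$ is spanned by operators supported on intervals of at most $2^j+1$ sites. So $s_0\ge\log_2(n-1)$.

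**Part 2.** By the Jordan–Wigner transformation, the generators are $\pm c_pc_{p+1}$ for $1\le p<2n$, where $c_1,\dots,c_{2n}$ are Majorana operators. They generate $\mathrm{Spin}(2n)$. Since $\frac12[c_pc_r,c_rc_q]=c_pc_q$ for distinct indices,
$$V_j=\operatorname{span}\{c_pc_q:0<q-p\le2^j\}.$$
Thus $s_0=\lceil\log_2(2n-1)\rceil$. A layer has two commuting blocks, so all frames are conjugate to $F(0)$. Every round has factor one except the last, which has factor $\sqrt D\le\pi n$. Each element of $\mathfrak g$ is conjugate to some $\sum_{j=1}^nx_jc_{2j-1}c_{2j}$, and a shortest logarithm has $|x_j|\le\pi$. This gives (A3). ∎
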